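# A SHORT PROOF OF THE HASMINSKII–IBRAGIMOV RATES FOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

The paper gives an elementary proof of the order of the minimax risk for densities on $R^k$ in nonempty anisotropic Nikolskii classes and in nonempty classes of functions analytic in a strip. The loss is any positive power of the $L_p$ norm, $1\le p\le\infty$, and the class is defined with the same $p$. The upper bounds come from one application of Khintchine's inequality. The lower bounds come from one family of entire densities and the Cauchy–Schwarz inequality.

*AMS subject classification.* 62G05, 62G07.

*Key words and phrases.* Nonparametric density estimation, entire functions of exponential type, Khintchine's inequality, Fejér kernel.

## 1. Introduction

Our purpose is to simplify the proof of the main result of Hasminskii and Ibragimov (1990), cited below as HI. That result is their Table 1, restated here as Theorem 3.3.

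Let $X_1,\dots,X_n$ be independent vectors in $R^k$ whose common density $f$ lies in a given set $\Sigma$. An estimator $f_n$ is any Borel function of the argument and the sample. For $1\le p\le\infty$ and $r>0$, we study
$$\Delta_n(p,r)=\inf_{f_n}\sup_{f\in\Sigma}E_f\|f_n-f\|_p^r .$$
HI find the order of $\Delta_n$ for two classes in three ranges of $p$. They prove the upper bound for $p<2$, $r=p$, and give the lower-bound constructions for $p<2$, $k=1$. For the other cases they refer to Ibragimov and Hasminskii (1980, 1981), cited as IH.

We prove all cases together and use no result of these papers. Write $q=p/(p-1)$, with $1/q=0$ for $p=1$. For $\nu=(\nu_1,\dots,\nu_k)$ with positive entries, put $N=\nu_1\cdots\nu_k$ and
$$\psi=\begin{cases}(N/n)^{1/q},&1\le p\le2,\\ (N/n)^{1/2},&2<p<\infty,\\ (N\ln(e+N)/n)^{1/2},&p=\infty.\end{cases}$$
Let $\mathscr M_{\nu,p}$ be the set of entire functions of exponential type $\nu$ that belong to $L_p(R^k)$. Roughly speaking, $\psi$ is the cost of estimation at frequency $\nu$. The risk is at most of order $\psi^r$ if $\Sigma$ is bounded in $L_p$ and lies within $\psi\le 1$ of $\mathscr M_{\nu,p}$. It is at least of this order if $\Sigma$ contains the densities in suitable balls of $\mathscr M_{\nu,p}$ of radius comparable to $\psi$.

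Apart from basic analysis, we need the following classical facts. For the first two, see Nikolskii (1969), Chapters 3 and 8.

**(A)** A function $g\in L_p$ belongs to $\mathscr M_{\nu,p}$ if and only if its Fourier transform is supported in $\prod_i[-\nu_i,\nu_i]$. In that case $V_\nu*g=g$, where
$$V_\nu(x)=\prod_{i=1}^k v_{\nu_i}(x_i),\qquad v_\sigma(u)=\frac{\cos\sigma u-\cos2\sigma u}{\pi\sigma u^2}$$
is the Vallée Poussin kernel. Also $V_\nu\in\mathscr M_{2\nu,1}$, $\|v_\sigma\|_1\le3$ and $\|v_\sigma\|_\infty\le\sigma$.

**(B)** Bernstein's inequality: $\|\partial_i g\|_p\le\nu_i\|g\|_p$ for $g\in\mathscr M_{\nu,p}$.

**(C)** Khintchine's inequality: for independent symmetric signs $\xi_j$, real numbers $c_j$ and $s\ge2$,
$$\Big(E\Big|\sum\xi_jc_j\Big|^s\Big)^{1/s}\le\sqrt s\,\Big(\sum c_j^2\Big)^{1/2}.$$
This follows by comparing the moment of order $2\lceil s/2\rceil$ with the Gaussian one.

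Positive constants $C,c$ do not depend on $n$, $\nu$ or $f$. The relation $\asymp$ means that the ratio of the two sides lies between two such constants, for large $n$ when sequences are compared.

## 2. Upper bounds

For $r=p<\infty$, one can integrate a pointwise moment inequality, as in Bretagnolle and Huber (1979) and HI. Higher moments are usually obtained from inequalities in Banach spaces or for empirical processes [Mason (2009), Goldenshluger and Lepski (2011), Stepanova (2011)]. The standard treatment of $p=\infty$ combines entropy bounds with Talagrand's inequality [Giné and Guillou (2002)].

We use instead the fact that the squared square function of a kernel estimator is dominated by another kernel estimator, whose $L_1$ norm is not random. This gives a quadratic inequality for the quantity to be bounded. Closing a symmetrization argument in this way is a known device, as is reaching a supremum norm through a logarithmic exponent. For both, see the work on random matrices of Rudelson (1999) and Chen, Gittens and Tropp (2012).

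Let $F_n$ be the empirical measure. The estimator is that of HI:
$$\tilde f_{n,\nu}(x)=(V_\nu*F_n)(x)=\frac1n\sum_{j=1}^nV_\nu(x-X_j).$$
Its bias is $B_\nu(f)=\|V_\nu*f-f\|_p$. By (A),
$$B_\nu(f)\le(1+3^k)\inf_{g\in\mathscr M_{\nu,p}}\|f-g\|_p. \tag{2.1}$$

**THEOREM 2.1.** *Let $1\le p\le\infty$ and $r>0$. For every density $f\in L_p$ and all $n$ and $\nu$,*
$$E_f\|\tilde f_{n,\nu}-f\|_p^r\le C\,(B_\nu(f)^r+R^r),\qquad 
R=\begin{cases}\psi,&p\le2,\\ (1+\|f\|_p)^{1/2}\psi+\psi^2,&p>2,\end{cases}$$
*where $C$ depends only on $k,p,r$.*

**PROOF.** Put $K=3^{-k}V_\nu$. Then $\|K\|_1\le1$ and $\|K\|_\infty\le N$, so $\|K\|_p\le N^{1/q}$. Write $Z_G=G*F_n-G*f$. It suffices to prove $E\|Z_K\|_p^r\le CR^r$.

First let $p<\infty$ and $s\ge\max(p,2)$. For a random function $Y$, put $[Y]=(E\|Y\|_p^s)^{1/s}$. Define
$$S(x)=\frac1n\Big(\sum_jK^2(x-X_j)\Big)^{1/2}.$$
Let $G$ be either $K$ or $|K|$, and let $Y=n^{-1}\sum_j\xi_jG(\cdot-X_j)$, with signs independent of the sample. Symmetrization with an independent copy of the sample gives $[Z_G]\le2[Y]$. For a fixed sample, Minkowski's integral inequality (here $s\ge p$) and (C) give
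$$(E_\xi\|Y\|_p^s)^{1/s}\le\big\|(E_\xi|Y|^s)^{1/s}\big\|_p\le\sqrt s\,\|S\|_p .$$
Hence, for both choices of $G$,
$$[Z_G]\le2\sqrt s\,[S]. \tag{2.2}$$

If $p\le2$, then $S^p\le n^{-p}\sum_j|K(\cdot-X_j)|^p$. Thus $\|S\|_p\le n^{-1/q}\|K\|_p\le\psi$ for every sample.

If $p\ge2$, put $g=|K|*F_n$. Then $S^2\le(N/n)g$ and $\|g\|_1\le1$. Since $1\le p/2\le p$, Hölder's inequality gives
$$\|S\|_p^2\le\frac Nn\|g\|_{p/2}\le\frac Nn(1+\|g\|_p).$$
Set $t=sN/n$ and $U=1+[g]$, which is finite because $\|g\|_p\le\|K\|_p$. Then (2.2) yields $[Z_G]\le2\sqrt{tU}$. Take $G=|K|$ and use $\||K|*f\|_p\le\|f\|_p$ to get
$$U\le1+\|f\|_p+2\sqrt{tU}\le1+\|f\|_p+U/2+2t .$$
So $U\le2(1+\|f\|_p)+4t$. Taking now $G=K$, we obtain
$$[Z_K]\le3\sqrt{t(1+\|f\|_p)}+4t. \tag{2.3}$$
The choice $s=\max(p,r,2)$ proves the theorem for every finite $p$.

For $p=\infty$, take $s=\max(r,2,\ln N)$. By (A), $Z_K=V_{2\nu}*Z_K$. Hölder's inequality therefore gives Nikolskii's inequality
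$$\|Z_K\|_\infty\le\|V_{2\nu}\|_{s/(s-1)}\|Z_K\|_s\le3^k(2^kN)^{1/s}\|Z_K\|_s\le6^ke\,\|Z_K\|_s .$$
Apply (2.3) with $p=s$, noting that $\|f\|_s\le1+\|f\|_\infty$ and $t\le C\psi^2$. □

We now define the two classes and bound the bias. These bounds are classical, and HI quote them in terms of best approximations. We include proofs for completeness. Let $*_i$ denote convolution in the variable $x_i$, and let $e_i$ be the $i$th unit vector. Telescoping gives
$$B_\nu(f)\le3^{k-1}\sum_i\|v_{\nu_i}*_if-f\|_p, \tag{2.4}$$
so it is enough to treat one variable at a time.

**EXAMPLE 1.** Let $\beta_i=l_i+\alpha_i$, with integers $l_i\ge0$ and $0<\alpha_i\le1$, and put $\beta=(\sum_i\beta_i^{-1})^{-1}$. The class $H_p^\beta L$ is defined by the following conditions on Sobolev derivatives:
$$\|\partial_i^{l_i}f(\cdot+he_i)-\partial_i^{l_i}f\|_p\le L|h|^{\alpha_i},\qquad h\in R,\quad i=1,\dots,k.$$
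Let $\Sigma$ consist of the densities in this class with $\|f\|_p\le M$. Then
$$B_\nu(f)\le C\sum_i\nu_i^{-\beta_i},\qquad f\in\Sigma. \tag{2.5}$$

To see this, take a Schwartz function $w$ on $R$ whose Fourier transform equals 1 near 0 and vanishes outside $[-1,1]$. Put $w_\sigma(u)=\sigma w(\sigma u)$. This kernel has integral 1, and its moments of positive order vanish. The Taylor remainder of order $l_i$ for $f(\cdot-ue_i)$ has $L_p$ norm at most $L|u|^{\beta_i}$. Therefore $\|w_\sigma*_if-f\|_p\le C\sigma^{-\beta_i}$. Since $v_\sigma*w_\sigma=w_\sigma$, replacing $w_\sigma$ by $v_\sigma$ costs at most a factor 4. Now use (2.4).

**EXAMPLE 2.** The class $A_p^\lambda L$ consists of the functions that extend analytically to $\{|\operatorname{Im}z_i|<\lambda,\ i=1,\dots,k\}$ and satisfy
$$\sup_{\max_i|y_i|<\lambda}\|f(\cdot+\mathrm iy)\|_p<L.$$
Let $\Sigma$ consist of the densities in this class. If all $\nu_i\ge1$, then
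$$B_\nu(f)\le C\sum_ie^{-\lambda\nu_i},\qquad f\in\Sigma. \tag{2.6}$$

Indeed, $v_\sigma(u)=D(u)+D(-u)$, where $D(u)=(e^{\mathrm i\sigma u}-e^{2\mathrm i\sigma u})/(2\pi\sigma u^2)$ has a simple pole at 0 with residue $-\mathrm i/2\pi$. Thus $(v_\sigma*_if)(x)$ is the principal value of the integral of $D(u)\{f(x+ue_i)+f(x-ue_i)\}$ over $R$. By the mean value property, $f$ is bounded in every narrower strip. We may therefore move the contour to $R+\mathrm iy$, $0<y<\lambda$. The half residue contributes $f(x)$, so
$$(v_\sigma*_if-f)(x)=\int_{R+\mathrm iy}D(u)\{f(x+ue_i)+f(x-ue_i)\}\,du .$$
The $L_p$ norm of the right side is at most $2Le^{-\sigma y}/(\sigma y)$. Let $y\uparrow\lambda$ and use (2.4).

## 3. Lower bounds

The method of IH and HI is to construct a large packing of $\Sigma$, bound Shannon's information and apply Fano's lemma. The bumps used in the construction depend on the class.

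It is now known that a bound on the prior mass of a ball can replace the packing [Duchi and Wainwright (2013)]. It is also known that the $\chi^2$ distance can replace information. The next lemma is a form of inequality (8) of Chen, Guntuboyina and Zhang (2016).

**LEMMA 3.1.** *Let $f_0$ and $f_a=f_0(1+h_a)$, $a\in A$, be finitely many densities with $\int f_0h_a^2\le\chi$. Suppose that for each function $g$, the inequality $\|g-f_a\|_p<\delta$ holds for at most a fraction $\omega$ of the indices $a$. Then every estimator satisfies*
$$\min_aP_{f_a}\{\|f_n-f_a\|_p<\delta\}\le(\omega e^{n\chi})^{1/2}.$$

**PROOF.** Draw the sample from $f_0$ and, independently, draw $a$ uniformly from $A$. Let $W=\prod_j(1+h_a(X_j))$, and let $I$ be the indicator of $\|f_n-f_a\|_p<\delta$. The average of the probabilities in question is $E(WI)\le(EW^2\,EI)^{1/2}$. Here $EI\le\omega$. Also $EW^2\le(1+\chi)^n$, because $\int f_0h_a=0$. □

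Introduce the Fejér density and its dilations,
$$\phi(x)=\prod_{i=1}^k\Big(\frac{\sin\pi x_i}{\pi x_i}\Big)^2,\qquad\Phi_T(x)=T^{-k}\phi(x/T).$$
The Fourier transform of $\phi$ is supported in $[-2\pi,2\pi]^k$. Moreover $\phi(0)=1$, and Euler's partial fraction expansion of $1/\sin^2$ gives
$$\sum_{j\in Z^k}\phi(x-j)=1. \tag{3.1}$$

**THEOREM 3.2.** *Let $1\le p\le\infty$ and $T_0,\kappa>0$. Assume that all $\nu_i\ge1$ and that $N\ln(e+N)\le n$. Suppose that $\Sigma$ contains every density of the form $\Phi_T+g$ with*
$$T\ge T_0,\qquad g\in\mathscr M_{\nu,p},\qquad\|g\|_p\le\kappa\psi .$$
*Then every estimator satisfies*
$$\sup_{f\in\Sigma}P_f\{\|f_n-f\|_p\ge c\psi\}\ge1/7,$$
*where $c>0$ depends only on $k,p,T_0,\kappa$. In particular, $\Delta_n(p,r)\ge(c\psi)^r/7$ for all $r>0$.*

Together, Theorems 2.1 and 3.2 give the result of HI.

**THEOREM 3.3.** *Let $k\ge1$, $1\le p\le\infty$ and $r>0$. Let $\Sigma$ be the class of Example 1 or 2, with arbitrary positive parameters. For $p=1$, assume $M\ge1$ in Example 1 and $L>1$ in Example 2, since otherwise $\Sigma$ is empty. Then*
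$$\Delta_n(p,r)\asymp\rho_n^r,$$
*with $\rho_n$ given in Table 1. This order is attained by $\tilde f_{n,\nu}$ with the listed $\nu$, except that for $p=1$ we take $\nu_i=1$ in both examples.*

**TABLE 1**

| | $1\le p<2$ | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|---|
| Example 1: $\rho_n$ | $n^{-\beta/(q\beta+1)}$ | $n^{-\beta/(2\beta+1)}$ | $(n/\ln n)^{-\beta/(2\beta+1)}$ |
| $\nu_i$ | $\rho_n^{-1/\beta_i}$ | $\rho_n^{-1/\beta_i}$ | $\rho_n^{-1/\beta_i}$ |
| Example 2: $\rho_n$ | $((\ln n)^k/n)^{1/q}$ | $((\ln n)^k/n)^{1/2}$ | $((\ln n)^k\ln\ln n/n)^{1/2}$ |
| $\nu_i$ | $\lambda^{-1}\ln(1/\rho_n)$ | $\lambda^{-1}\ln(1/\rho_n)$ | $\lambda^{-1}\ln(1/\rho_n)$ |

For $p=1$ the entries mean $\rho_n=1$. Both theorems are proved in the next section.

## 4. The construction

As in Section 4 of HI, we spread out the central density when $p<2$. Our perturbations are multiplicative and are taken from the partition of unity (3.1). This identity gives both positivity and separation, although the bumps overlap.

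**PROOF OF THEOREM 3.2.** We may increase $T_0$ so that $T_0\ge2^{11}$. Put $\mu_i=\nu_i/32$. Take $T=T_0(n/N)^{1/k}$ if $p<2$, and $T=T_0$ if $p\ge2$. Let
$$J=\{j\in Z^k:1\le j_i\le T\mu_i/4\},\qquad\phi_j(x)=\phi(\mu_1x_1-j_1,\dots,\mu_kx_k-j_k).$$
Then $\operatorname{card}J\asymp T^kN$ and $\operatorname{card}J\ge\max(16,8N)$. Choose $m$ disjoint subsets $J_1,\dots,J_m$ of $J$, each with $b$ elements, where
$$(m,b)=\begin{cases}(\lfloor\operatorname{card}J/16\rfloor,\,16),&p<\infty,\\(1,\,\operatorname{card}J),&p=\infty.\end{cases}$$
For $a=(a_1,\dots,a_m)\in A=J_1\times\dots\times J_m$ and $0<\varepsilon\le1$, define
$$u_a=\sum_{l=1}^m\phi_{a_l},\qquad f_a(x)=\Phi_T(x)\{1+\varepsilon u_a(x)\cos6\pi\mu_1x_1\},$$
and put $\delta=\varepsilon T^{-k}(m/N)^{1/p}$.

*Size of the perturbations.* By (3.1), $0\le u_a\le1$, so $f_a\ge0$. Since $T\mu_i\ge1$, the Fourier transform of $\Phi_Tu_a$ vanishes outside $\prod_i[-4\pi\mu_i,4\pi\mu_i]$. In particular it vanishes at $\pm6\pi\mu_1e_1$, so $\int f_a=1$. Since $10\pi<32$, we also have $f_a-\Phi_T\in\mathscr M_{\nu,p}$. From $\Phi_T\le T^{-k}$ and $\int u_a=32^km/N$ we obtain
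$$\|f_a-\Phi_T\|_p\le32^k\delta,\qquad\int\Phi_T(\varepsilon u_a)^2\le\chi:=\frac{32^k\varepsilon^2m}{T^kN}. \tag{4.1}$$

*Separation.* Fix $\eta=\eta(k)\in(0,1/18]$ such that $\phi\ge3/4$ on $[-\eta,\eta]^k$. The boxes
$$Q_j=\{x:|\mu_ix_i-j_i|\le\eta\text{ for all }i\},\qquad j\in J,$$
are disjoint, have volume $(64\eta)^k/N$ and lie in $[0,T/2]^k$. On each of them, $\Phi_T\ge(2/\pi)^{2k}T^{-k}$ and $\cos6\pi\mu_1x_1\ge1/2$.

Suppose $a_l\ne a_l'$. On $Q_{a_l}$ we have $u_a\ge3/4$, while (3.1) gives $u_{a'}\le1-\phi_{a_l}\le1/4$. So $|f_a-f_{a'}|\ge c\varepsilon T^{-k}$ there. Consequently, for some $c_1=c_1(k,p)>0$,
$$\|f_a-f_{a'}\|_p\ge2c_1\delta$$
whenever $a$ and $a'$ differ in at least $m/2$ coordinates.

Now fix any $g$. The indices with $\|g-f_a\|_p<c_1\delta$ differ from one another in fewer than $m/2$ coordinates. Given one of them, any other is specified by the positions and values of the changed coordinates. So there are at most $2^mb^{m/2}$ such indices. Their fraction in $A$ is at most $2^mb^{-m/2}\le b^{-m/4}$, because $b\ge16$.

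Apply Lemma 3.1 with $f_0=\Phi_T$ and radius $c_1\delta$. If $n\chi\le(m\ln b)/8$, that is, if
$$\varepsilon^2\le\frac{T^kN\ln b}{8\cdot32^k\,n}, \tag{4.2}$$
then
$$\min_aP_{f_a}\{\|f_n-f_a\|_p<c_1\delta\}\le b^{-m/16}\le2^{-1/4}<6/7 .$$

*Choice of $\varepsilon$.* Let $\gamma\in(0,1]$, and note that $\psi\le1$ by assumption.

- If $p<2$, take $\varepsilon=\gamma$. Here $T^kN=T_0^kn$ and $m/N\asymp T^k$, so $\delta\asymp\gamma T^{-k/q}\asymp\gamma\psi$.
- If $2\le p<\infty$, take $\varepsilon=\gamma\psi$. Here $m\asymp N$, so $\delta\asymp\gamma\psi$.
- If $p=\infty$, take $\varepsilon=\gamma\psi$. Here $\ln b\ge\ln(e+N)$ and $\delta=T_0^{-k}\gamma\psi$.

In each case, a sufficiently small $\gamma=\gamma(k,p,T_0,\kappa)$ ensures both (4.2) and $32^k\delta\le\kappa\psi$. By (4.1), all $f_a$ then belong to $\Sigma$. □

**PROOF OF THEOREM 3.3.** For $g\in\mathscr M_{\nu,p}$, inequality (B) gives
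$$\|\partial_i^{l_i}g(\cdot+he_i)-\partial_i^{l_i}g\|_p\le\min(2,\nu_i|h|)\,\nu_i^{l_i}\|g\|_p\le2\nu_i^{\beta_i}|h|^{\alpha_i}\|g\|_p .$$
Applied termwise to the Taylor series, it also gives
$$\|g(\cdot+\mathrm iy)\|_p\le\exp\Big(\sum_i\nu_i|y_i|\Big)\|g\|_p .$$
Apply these bounds first to $\Phi_T$, which has type $2\pi/T$ in each variable and norm at most $T^{-k/q}$. As $T\to\infty$, its smoothness constant in Example 1 tends to 0. Its $L_p$ norm and its strip norm tend to 0 if $p>1$, and to 1 if $p=1$.

By the triangle inequality, there are therefore $T_0,\kappa_0>0$ with the following property. A density $\Phi_T+g$ with $T\ge T_0$, $g\in\mathscr M_{\nu,p}$ and all $\nu_i\ge1$ belongs to $\Sigma$ as soon as
$$\|g\|_p\le\begin{cases}\kappa_0\min_i\nu_i^{-\beta_i}&\text{in Example 1},\\ \kappa_0\exp(-\lambda\sum_i\nu_i)&\text{in Example 2}.\end{cases} \tag{4.3}$$
For $p=1$, the condition $\|f\|_1\le M$ holds automatically.

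In both examples $\|f\|_p$ is bounded on $\Sigma$. For large $n$, every choice of $\nu$ below satisfies $\nu_i\ge1$ and $N\ln(e+N)\le n$, and hence $\psi\le1$.

In Example 1, take $\nu_i=\rho_n^{-1/\beta_i}$. Then $N=\rho_n^{-1/\beta}$, and substitution gives $\psi\asymp\rho_n$. The bias (2.5) is at most $C\rho_n$, and the radius (4.3) equals $\kappa_0\rho_n$. Theorems 2.1 and 3.2 give the two required bounds.

In Example 2 with $p>1$, any choice $\nu_i\asymp\ln n$ gives $\psi\asymp\rho_n$. For the upper bound take $\nu_i=\lambda^{-1}\ln(1/\rho_n)$, so that (2.6) is at most $C\rho_n$. For the lower bound take $\nu_i=(k\lambda)^{-1}\ln(1/\rho_n)$, so that the radius (4.3) equals $\kappa_0\rho_n$. For $p=1$, take $\nu_i=1$ in both theorems. Then $\psi=\rho_n=1$, the bias is bounded and the radius is a positive constant. □

## 5. Further results

The same two theorems give the orders for entire densities that HI quote from IH. Let $\Lambda$ be a compact neighborhood of 0. Let $\Sigma$ consist of the densities whose characteristic functions vanish outside $\Lambda$. Then
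$$\Delta_n(p,r)\asymp n^{-r/\max(q,2)},\qquad1\le p\le\infty,\quad r>0 .$$
In particular, there is no uniformly consistent estimator for $p=1$.

For the upper bound, fix $\nu$ with $\Lambda\subset\prod_i[-\nu_i,\nu_i]$. Then $f=V_\nu*f$, so $B_\nu(f)=0$ and $\|f\|_p\le\|V_\nu\|_p$, and Theorem 2.1 applies. For the lower bound, a dilation reduces the problem to $[-1,1]^k\subset\Lambda$. Theorem 3.2 then applies with $\nu_i=1$ and $T_0=2\pi$.

## 6. Remarks and problems

1. Theorem 2.1 and (2.1) give all three parts of Theorem 1 of HI, with $(1+\|f\|_p)^{r/2}$ in place of $(1+\|f\|_p)^{(r+1)/2}$. For $p>2$ this requires $\psi\le1$, and for $p=\infty$ also $N\ge2$. HI do not state these restrictions, but their inequalities cannot hold for all $n$ and $\nu$. For $n=1$ and $p>2$, the norm of the estimator has order $N^{1/q}$, which exceeds their bound as $N\to\infty$. For $p=\infty$ and $N=1$, their bound vanishes on $\mathscr M_{\nu,\infty}$.

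2. The upper bound in Example 2 holds for any $\nu_i\asymp\ln n$ with $e^{-\lambda\nu_i}=O(\rho_n)$. This also covers the slightly larger value printed in HI for $p=\infty$.

3. Lemma 3.1 holds for any metric. Take $\mathscr N$ densities at mutual distances at least $\delta$, with $n\chi\le\frac12\ln\mathscr N$. For one of them, the error is at least $\delta/2$ with probability at least $1-\mathscr N^{-1/4}$. For $\mathscr N\ge16$, this recovers the inequality underlying Theorem 3.1 of HI.

4. The proof uses no entropy bound, concentration inequality, Rosenthal inequality, Fano lemma or Varshamov–Gilbert code. Its individual tools are known. The contribution is their arrangement in Theorem 2.1 and the single family of Section 4, which serves every $p$, every $k$ and all three classes. Our description of the proofs in IH follows the account in HI.

5. We determine orders only, and do not reprove the exact constant (5.1) that HI quote from earlier work. When smoothness and loss are measured in different norms, further regimes appear [Goldenshluger and Lepski (2014)]. It would be of interest to know whether their lower bounds can also be obtained from one family.
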